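\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathscr{A}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
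\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\fn}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Single-Mode Quasi Riemannian Gradient Descent Recovers\\ Low-Rank Tensors from Order $n^{d/2}$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the recovery of an order-$d$ tensor of side $n$ and low multilinear rank from Gaussian measurements. The single mode quasi Riemannian gradient descent (SM-QRGD) of Zhang, Zhu and Zhang is known to succeed with order $n^{d-1}$ measurements. We lower this exponent without changing the algorithm. With the normalized step size, order $n^{d/2}$ measurements suffice. The leading term depends on the conditioning of one freely chosen mode, whereas earlier nonconvex guarantees of this order depend on the worst mode, and at fixed rank its constant can be taken arbitrarily close to one. With the constant step size, order $n^{(2d-1)/3}$ measurements give linear convergence at a dimension-free rate. We prove that no choice of step sizes can lower the latter exponent.
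\end{abstract}

\noindent\textbf{Key words.} low-rank tensor recovery, Riemannian gradient descent, sample complexity, ST-HOSVD

\section{Introduction}
Multiway data in imaging, signal processing and statistics are often modeled by tensors of low multilinear rank. Let $\T\in\mathbb{R}^{n\times\cdots\times n}$ have order $d\ge3$ and multilinear rank $(r,\dots,r)$, and let $\by=\A\T\in\mathbb{R}^m$ be linear measurements of it. To recover $\T$, one solves
\begin{equation}\label{eq:model}
\min_{\X}\ \tfrac12\|\A\X-\by\|^2\qquad\text{s.t.}\quad \operatorname{rank}_T(\X)\le(r,\dots,r).
\end{equation}
We call $\A$ \emph{Gaussian} if its entries are independent $N(0,1/m)$ variables. Writing $\mathscr{M}_i$ for the mode-$i$ matricization, we measure the conditioning of $\T$ by
\[
\sigma=\sigma_r(\mathscr{M}_1\T),\qquad \tau=\min_i\sigma_r(\mathscr{M}_i\T),\qquad
s_1=\frac{\fn{\T}^2}{\sigma^2},\qquad s=\frac{\fn{\T}^2}{\tau^2}.
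\]
Thus $r\le s_1\le r\kappa_1^2$, where $\kappa_1$ is the condition number of $\mathscr{M}_1\T$. The worst-mode quantity $s\ge s_1$ can be arbitrarily larger than $s_1$.

Several families of methods are available for \eqref{eq:model}. Among convex methods, nuclear norm minimization on a balanced unfolding needs $O(r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil})$ Gaussian measurements \cite{MHWG}. Iterative hard thresholding was studied in \cite{RSS,GF}. Gradient and Riemannian methods with spectral initialization reach the order $n^{d/2}$ for a fixed tensor \cite{HWZ,Tong,LZ23,LZ24}. The best bound of this kind that we know is $O(s(n^{d/2}+nr+r^d))$, due to Luo and Zhang \cite[Theorem 5]{LZ24}, who also give low-degree evidence that efficient algorithms cannot improve the exponent $d/2$.\footnote{The preprint \cite{CMWX} states a bound linear in $n$ for Riemannian gradient descent started from the truncated HOSVD of $\A^*\by$. We do not use it as a benchmark. It conflicts with the evidence in \cite{LZ24}, and \eqref{eq:angle} below shows that the relative error of that starting point stays away from zero when $n\ll m\le n^{d/2}$.} Local guarantees for modewise measurements were recently given in \cite{ZZ26}.

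Zhang, Zhu and Zhang \cite{ZZZ} introduced SM-QRGD, which combines the matrix tangent space projection of \cite{WCCL} in one mode with the sequentially truncated HOSVD (ST-HOSVD). Their main theorems give linear convergence when the restricted isometry constant $R_{3r}$ of the first matricization is at most of order $1/(\sqrt{dr}\,\kappa_1)$. For Gaussian operators this costs $m\gtrsim r^2\kappa_1^2n^{d-1}$. Such a hypothesis cannot hold for any operator with $m<rn^{d-1}$.

In this work, we analyze the same algorithm, with the same initial point and step sizes, far below that barrier.
\begin{itemize}
\item With the normalized step size, the leading term of the sample complexity is $s_1n^{d/2}$ (Theorem \ref{thm:norm}). For bounded $r$ and $\kappa_1$, this improves the bound of \cite{LZ24} by a factor of order $\min(s,\sqrt n)$. If also $s=o(\sqrt n)$, then $(1+\varepsilon)s_1n^{d/2}$ measurements suffice. We also give a version that holds for all tensors simultaneously.
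\item With the constant step size, the dimension-free linear rate of \cite{ZZZ} persists down to order $n^{(2d-1)/3}$. This holds for all tensors simultaneously and needs no conditioning in the other modes (Theorem \ref{thm:unit} and Corollary \ref{cor:unit}).
\item The exponent $(2d-1)/3$ is optimal for a dimension-free rate, whatever step sizes are used (Theorem \ref{thm:lower}).
\end{itemize}

We use the known fact that the Gram matrix of a very wide noise matrix is close to a multiple of the identity. It underlies spectral initialization in \cite{ZX,HWZ,LZ24} and the phase transitions for unfoldings in \cite{BHH,LCC}. The difficulty particular to SM-QRGD is that its tangent space is built from a matrix that still contains the noise of the previous gradient. When $m\ll n^{d-1}$, the initial row space consists almost entirely of noise. Our main estimate controls how this row space interacts with all later gradients.

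\medskip\noindent\textbf{Organization.} Section \ref{sec:pre} fixes notation. Section \ref{sec:main} recalls the algorithm and states the results, and Section \ref{sec:con} lists what remains open. All proofs are in Section \ref{sec:app}.

\section{Preliminary}\label{sec:pre}
\subsection{Notations and Tensor Operations}
Positive constants $c,C$ depend only on $d$, unless stated otherwise, and may change from line to line. Put
\[
N=n^{d-1},\qquad D=nr+r^d,\qquad \Lambda=D+r\sqrt{n^{d-2}D}.
\]
\begin{itemize}
\item \emph{Matricization.} We identify a tensor $\X$ with the $n\times N$ matrix $\mathscr{M}_1\X$, so that $B\X=\X\times_1B$. The spectral, Frobenius and nuclear norms of this matrix are $\|\X\|$, $\fn{\X}$ and $\|\X\|_*$, and $\X^\dagger$ is its pseudoinverse.
\item \emph{Low-rank sets.} $\Theta_j$ is the set of tensors whose matricizations all have rank at most $jr$. Mode products preserve $\Theta_j$, and $\Theta_i+\Theta_j\subset\Theta_{i+j}$.
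\item \emph{Projectors.} All projectors are orthogonal, and $P^\perp=I-P$. Projectors of equal rank satisfy $\fn{P^\perp P'}=\fn{P'^\perp P}$. We write $\T=U_\star\Sigma V_\star^\top$ for the compact SVD and $P_\star=U_\star U_\star^\top$.
\end{itemize}

\subsection{Related Algorithms}
The ST-HOSVD \cite{VVM} of a tensor $\W$ is $\mathscr{H}^{\rm ST}(\W)=\W\times_1\Pi_1\cdots\times_d\Pi_d$. Here $\Pi_i$ projects onto $r$ leading left singular vectors of $\mathscr{M}_i(\W\times_1\Pi_1\cdots\times_{i-1}\Pi_{i-1})$, with ties broken arbitrarily. Its first stage $\mathscr{H}_r(\W)=\Pi_1\W$ is the truncated SVD. The standard HOSVD error bound (see \cite{VVM}) gives
\begin{equation}\label{eq:hosvd}
\dist(\W,\Theta_1)^2\le\sum_{i=1}^d\ \min_{\operatorname{rank}M\le r}\fn{\mathscr{M}_i\W-M}^2,
\end{equation}
where $\dist$ is the Frobenius distance.

\section{Algorithm and Main Results}\label{sec:main}
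\subsection{The SM-QRGD Algorithm}
The algorithm of \cite{ZZZ} starts from $\hat\X^0=\mathscr{H}_r(\A^*\by)$ and $\X^0=\mathscr{H}^{\rm ST}(\A^*\by)$. Let $P_k$ project onto the column space of $\hat\X^k$, and let $V_k$ hold its right singular vectors. The tangent space projection is $\sP_k(\Y)=P_k\Y+P_k^\perp\Y V_kV_k^\top$. Since $P_k\X^k=\X^k$, the iteration reads
\begin{equation}\label{eq:alg}
\begin{gathered}
\G^k=\A^*(\by-\A\X^k),\qquad \W^{k+1}=\X^k+\alpha_k\sP_k(\G^k),\\
\hat\X^{k+1}=\mathscr{H}_r(\W^{k+1}),\qquad \X^{k+1}=\mathscr{H}^{\rm ST}(\W^{k+1}).
\end{gathered}
\end{equation}
The \emph{constant} step size is $\alpha_k=1$. The \emph{normalized} step size is $\alpha_k=\fn{\sP_k\G^k}^2/\|\A\sP_k\G^k\|^2$. If $\sP_k\G^k=0$, the step size has no effect. Any mode may be labeled as the first.

\subsection{Complexity Comparison}
The cost of one iteration is that of \cite{ZZZ}. Table \ref{tab} compares the numbers of measurements and iterations. The convex bound is free of conditioning, so it remains the smallest for sufficiently ill-conditioned tensors.

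\begin{table}[ht]\centering\small
\begin{tabular}{llcc}
\hline\hline
Method & Measurements & Uniform in $\T$ & Iterations per digit\\ \hline
Square norm \cite{MHWG} & $r^{\lfloor d/2\rfloor}n^{\lceil d/2\rceil}$ & by matrix RIP & --\\
ScaledGD, $d=3$ \cite{Tong} & $r^{3/2}\kappa^2n^{3/2}$ & no & $1$\\
RGD \cite{LZ24} & $s\,n^{d/2}$ & no & $1$\\
SM-QRGD \cite{ZZZ} & $r^2\kappa_1^2n^{d-1}$ & yes & $1$\\ \hline
Corollary \ref{cor:unit} & $(s_1^2r)^{1/3}n^{(2d-1)/3}+s_1\sqrt r\,n^{d/2}$ & yes & $1$\\
Theorem \ref{thm:norm}(i) & $s_1\sqrt r\,n^{d/2}+m_0$ & yes & $1+rN/m$\\
Theorem \ref{thm:norm}(ii) & $s_1n^{d/2}+m_0$ & no & $1+rN/m$\\ \hline
\end{tabular}
\caption{Orders of magnitude for Gaussian measurements when $r^{d-1}\le n$. Here $\kappa$ is the condition number over all modes and $m_0\asymp s(r^{3/2}n^{(d-1)/2}+s_1n)$.}\label{tab}
\end{table}

\subsection{Convergence and Recovery Guarantee}
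Let $\Z=\A^*\A-\mathscr{I}$. We replace the first-mode RIP by a condition that allows the matrix $\Z(\E)$ to be large, provided its Gram matrix is nearly scalar.

\begin{definition}[Shifted tensor restricted isometry property]\label{def}
Let $\mu\ge0$, $0<\delta\le\min(\rho,\frac12)$ and $\zeta=2(\sqrt\mu+\delta)$. The operator $\A$ has the \emph{shifted TRIP} with parameters $(\mu,\delta,\rho)$ if the following hold for all $\E,\F\in\Theta_3$ of unit Frobenius norm and all rank-$r$ projectors $P,P'$.
\begin{enumerate}
\item[(a)] $|\ip{\Z(\E)}{\F}|\le\delta$.
\item[(b)] $\fn{(\Z(\E)\Z(\F)^\top-\mu\ip{\A\E}{\A\F}I)P}\le\delta\zeta$.
\item[(c)] $\fn{\Y\times_iP}^2-\fn{\Y\times_iP'}^2\le\rho^2$ whenever $2\le i\le d$ and $\Y=\Z(\E)\times_1B_1\cdots\times_{i-1}B_{i-1}$, with $n\times n$ matrices $B_j$ of rank at most $r$ and $\|B_j\|\le1$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:gauss}
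Let $\A$ be Gaussian and $m\ge CD$. With probability at least $1-Ce^{-D}$, it has the shifted TRIP with $\mu=N/m$, $\delta^2=C'D/m$ and $\rho^2=C'\Lambda/m$, where $C'=C'(d)$, and
\begin{equation}\label{eq:dev}
\big|\|\A\cL\|-\fn{\cL}\big|\le C\sqrt{r\mu}\,\fn{\cL}\qquad\text{whenever }\operatorname{rank}(\mathscr{M}_1\cL)\le2r.
\end{equation}
\end{proposition}

\begin{theorem}[Recovery guarantee with $\alpha_k=1$]\label{thm:unit}
Let $\A$ have the shifted TRIP, and let $\T\in\Theta_1$ have $\sigma>0$. There is a constant $C$ such that, if
\[
\gamma:=C\Big[\rho\sqrt{s_1}+(1+\zeta)\big(\delta\sqrt{s_1}+\delta\zeta s_1+\rho^2\sqrt{s_1}\big)\Big]<1,
\]
then the iterates with $\alpha_k=1$ satisfy $\fn{\X^{k+1}-\T}\le\gamma^k\sigma$ for all $k\ge0$.
\end{theorem}

\begin{corollary}\label{cor:unit}
On the event of Proposition \ref{prop:gauss}, the iterates with $\alpha_k=1$ satisfy $\fn{\X^{k+1}-\T}\le2^{-k}\sigma$ for every $\T\in\Theta_1$ such that $m\ge Cm_1$, where
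\[
m_1=(s_1^2N^2D)^{1/3}+s_1\big(\sqrt{ND}+\Lambda\big).
\]
\end{corollary}

\begin{remark}
By polarization, a small first-mode isometry constant gives the shifted TRIP with $\mu=0$ and $\delta=\rho=R_{6r}\le6R_{2r}$. In this case $\gamma<1$ follows from $R_{3r}\le c/(\sqrt r\kappa_1)$. So, in our setting and up to constants depending on $d$, the constant step size theorem of \cite{ZZZ} is the case $\mu=0$ of Theorem \ref{thm:unit}. Also, $D\le2rN$ gives $m_1\le Cr^2\kappa_1^2N$ for all values of the parameters.
\end{remark}

The normalized step size needs fewer measurements still.

\begin{theorem}[Recovery guarantee with normalized step size]\label{thm:norm}
Let $\A$ be Gaussian, let $\T\in\Theta_1$ have $\tau>0$, and put $m_0=s(\Lambda+s_1D/r)$. The iterates with normalized step size satisfy
\begin{equation}\label{eq:rate}
\fn{\X^{k+1}-\T}\le2\exp\Big(-\frac{c\,m\,k}{m+rN}\Big)\fn{\T}\qquad\text{for all }k\ge0
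\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] With probability at least $1-Ce^{-D}$, simultaneously for all $\T$ with $m\ge C(s_1\sqrt{ND}+m_0)$.
\item[(ii)] With probability at least $1-Ce^{-n}$, for a fixed $\T$ with $m\ge C(s_1n^{d/2}+m_0)$.
\item[(iii)] With probability tending to one as $n\to\infty$, for a fixed sequence of tensors with $\kappa_1=O(1)$ and $s=o(\sqrt n)$, if $d$, $r$ and $\varepsilon>0$ are fixed and
\[
m\ge(1+\varepsilon)\,s_1\,n^{d/2}.
\]
\end{enumerate}
In each case we also have $\fn{\X^{k+1}-\T}\ge\big(1-\frac{Cm}{m+rN}\big)\fn{\X^k-\T}$, so the rate in \eqref{eq:rate} has the right order when $m\ll rN$.
\end{theorem}

\begin{theorem}[Lower bound for all step sizes]\label{thm:lower}
Let $\A$ be Gaussian, $r=1$ and $m\ge Cn$, and fix a nonzero $\T\in\Theta_1$. Put $\eta_0=\min(1,n^{d/2}/m)$. With probability at least $1-Ce^{-cn}$, for every sequence of positive step sizes,
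\[
\fn{\X^k-\T}\ge c\,\eta_0\fn{\T}\qquad\text{for all }0\le k\le c\,(\eta_0^2N/m)^{1/4}.
\]
\end{theorem}

\begin{remark}
For $m\ge n^{d/2}$ we have $\eta_0^2N/m=n^{2d-1}/m^3$. Hence, if $Cn\le m\le n^{(2d-1)/3-\varepsilon}$, the relative error stays above an inverse power of $n$ for polynomially many iterations. This rules out any bound $C\gamma^k\fn{\T}$ with $C$ and $\gamma<1$ independent of $n$. The exponent of $n$ in Corollary \ref{cor:unit} is therefore optimal.
\end{remark}

\section{Conclusion}\label{sec:con}
SM-QRGD recovers a low-rank tensor from order $n^{d/2}$ Gaussian measurements, and a single mode determines the leading term. It attains a dimension-free rate from order $n^{(2d-1)/3}$ measurements and from no smaller power of $n$. Some questions remain. We do not know whether the constant step size eventually converges between these two orders, or whether the constant one in Theorem \ref{thm:norm}(iii) is necessary. The lower-order term $m_0$ involves the other modes, unlike the bound in \cite{ZZZ}. We have not treated measurement noise or tensor completion.

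\section{Appendix}\label{sec:app}
\subsection{Gaussian Operators: Proof of Proposition \ref{prop:gauss}}
\emph{A pointwise estimate.} Fix $\E,\F$ of Frobenius norm at most one, a linear operator $\sB$ on tensors with $\|\sB\|\le1$, and $1\le t\le m$. We claim that, with probability at least $1-Ce^{-t}$,
\begin{equation}\label{eq:point}
|\ip{\Z(\E)}{\F}|\le C\sqrt{\frac tm},\qquad
\Big|\ip{\Z(\E)}{\sB\Z(\F)}-\frac{\tr\sB}{m}\ip{\A\E}{\A\F}\Big|\le C\,\frac{\|\sB\|_{\rm HS}\sqrt t+t}{m}.
\end{equation}
Let $\sQ$ project onto the span of $\E$ and $\F$. Concentration for a Wishart matrix of size at most two gives $\|\sQ\Z\sQ\|\le C\sqrt{t/m}$. This proves the first bound and shows $\|\A\E\|,\|\A\F\|\le C$.

Let $\A''$ be an independent copy of $\A$. Then $\A'=\A\sQ^\perp+\A''\sQ$ is Gaussian and independent of $\A\sQ$, and
\begin{equation}\label{eq:split}
\Z(\E)=\Gamma_\E+\sQ\big(\Z(\E)-\Gamma_\E\big),\qquad \Gamma_\E=\A'^*\A\E,
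\end{equation}
and likewise for $\F$. Given $\A\sQ$, the coordinate pairs of $(\Gamma_\E,\Gamma_\F)$ are independent centered Gaussians. Their covariance is $1/m$ times the Gram matrix of $\A\E$ and $\A\F$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{V} therefore gives the second bound with $\Gamma_\E,\Gamma_\F$ in place of $\Z(\E),\Z(\F)$. The vectors $\sQ\Gamma_\E$, $\sQ\Gamma_\F$, $\sQ\sB\Gamma_\F$ and $\sQ\sB^*\Gamma_\E$ are conditionally Gaussian in dimension at most two, so their norms are at most $C\sqrt{t/m}$ with the stated probability. The remaining terms from \eqref{eq:split} thus contribute at most $Ct/m$, which proves \eqref{eq:point}.

\emph{Uniformity.} The supremum of the modulus of a $p$-linear form over a product of unit balls is at most twice its maximum over a product of $\frac1{2p}$-nets. This product can be chosen with at most $(1+4p)^{M}$ points, where $M$ is the total dimension. Write $\E,\F\in\Theta_3$ in Tucker form, with cores in the Frobenius unit ball and $n\times3r$ factors in the spectral unit ball. Both expressions in \eqref{eq:point} are multilinear in these variables and in the $n\times r$ matrices below.
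\begin{itemize}
\item For (b), take $\sB\Y=LR^\top\Y$ with $\fn{L}\le1$ and $\|R\|\le1$. Then $\|\sB\|_{\rm HS}^2\le N$ and $\tr\sB=N\tr(LR^\top)$.
\item For (c), take $\sB\Y=\Y\times_1L_1R_1^\top\cdots\times_iL_iR_i^\top$ with $\|L_j\|,\|R_j\|\le1$. Then $\|\sB\|_{\rm HS}^2\le r^in^{d-i}\le r^2n^{d-2}$. The two squared norms in (c) equal $\ip{\Z(\E)}{\sB\Z(\E)}$ for two such operators with the same trace.
\end{itemize}
In all cases $p\le C$ and $M\le CD$. A union bound with $t=CD$ gives (a), (b) and (c) with right-hand sides $C\sqrt{D/m}$, $C(\sqrt{ND}+D)/m$ and $C\Lambda/m$, as required.

The unit-norm $n\times N$ matrices of rank at most $2r$ have Gaussian width at most $C\sqrt{rN}$. Hence \eqref{eq:dev} is the matrix deviation inequality \cite[Section 9.1]{V} for this set. \qed

\medskip
We record two facts for a fixed $\T$ with $\fn{\T}=1$. Taking $\E=\F=\T$, vectors $L,R$ and $t=Cn$ above gives, with probability at least $1-Ce^{-n}$,
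\begin{equation}\label{eq:fixed}
\big\|\Z(\T)\Z(\T)^\top-\mu\|\by\|^2I\big\|\le Cn^{d/2}/m.
\end{equation}
Moreover, \eqref{eq:split} provides a standard Gaussian $n\times N$ matrix $\Gamma$, independent of $\by$, such that
\begin{equation}\label{eq:spike}
\A^*\by=a_0\T+\frac{\|\by\|}{\sqrt m}\Gamma,\qquad a_0=\|\by\|^2-\frac{\|\by\|}{\sqrt m}\ip{\Gamma}{\T}.
\end{equation}

\subsection{Proofs of Main Results}
\subsubsection{Useful Lemmas}
Assume the shifted TRIP. For $\E,\F,\cS\in\Theta_3$ and any matrix $M$ with $n$ rows,
\begin{gather}
\|\Z(\E)\|\le\zeta\fn{\E},\qquad \mu|\ip{\A\E}{\A\F}|\le\zeta^2\fn{\E}\fn{\F},\label{eq:op}\\
\fn{\Z(\E)\cS^\top M}\le\delta\fn{\E}\|\cS^\top M\|.\label{eq:clean}
\end{gather}
Indeed, \eqref{eq:op} follows from (a), (b) and $2\mu+\delta\zeta\le\zeta^2$. For \eqref{eq:clean}, pair with a matrix $L$ and apply (a) to $LM^\top\cS\in\Theta_3$.

The interaction of a tangent space with later gradients is measured by
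\[
g(P,V)=\sup\big\{\fn{P^\perp\Z(\E)V}:\ \E\in\Theta_2,\ \fn{\E}=1\big\}.
\]
The first lemma shows that $g$ can be small even if $V$ is mostly noise.

\begin{lemma}[Truncation of the first mode]\label{lem:first}
Let $P$ be a rank-$r$ projector, $\cS,\F\in\Theta_2$, and $\W=P(\cS+\Z(\F))+\cH$ with $P\cH=0$. Put $f=\fn{\F}$ and $h=\fn{\cH}$. Suppose that $\sigma_r(P\cS)\ge\varsigma>0$, $\delta f\le\varsigma/4$ and $h\le\varsigma$. Then $\mathscr{H}_r(\W)=U_+\Sigma_+V_+^\top$ has rank $r$, and $P_+=U_+U_+^\top$ satisfies
\[
\theta:=\fn{P_+^\perp P}\le\frac{Ch}{\varsigma+\zeta f},\qquad g(P_+,V_+)\le C\Big(\delta+\frac{\zeta h}{\varsigma}\Big).
\]
\end{lemma}
\begin{proof}
Let $\bx=P\bx$ be a unit vector. Then $\|\cS^\top\bx\|\ge\varsigma$, and (a) gives $|\bx^\top\Z(\F)\cS^\top\bx|\le\delta f\|\cS^\top\bx\|\le\|\cS^\top\bx\|^2/4$. Hence
\[
\|\W^\top\bx\|^2\ge\varsigma^2/2+\|\Z(\F)^\top\bx\|^2.
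\]
If $\sqrt\mu\ge10\delta$, then (b) bounds the last term below by $(\mu/2-\delta\zeta)f^2\ge\zeta^2f^2/20$. Otherwise $\zeta f\le22\delta f\le6\varsigma$. In both cases
\[
\sigma_r(\W)\ge\ell:=\sigma_r(P\W)\ge c(\varsigma+\zeta f).
\]
Optimality of $P_+$ gives $\fn{P_+^\perp\W}\le h$. So $\ell\theta\le\fn{P_+^\perp P\W}\le2h$, which is the first claim.

Put $M=U_+\Sigma_+^{-1}$, so that $\|M\|\le1/\ell$ and
\[
V_+=\W^\top M=\cS^\top PM+\Z(\F)^\top PM+\cH^\top M.
\]
In particular $\|\cS^\top PM\|\le1+(\zeta f+h)/\ell\le C$. Multiply on the left by $P_+^\perp\Z(\E)$, where $\E\in\Theta_2$ has unit norm. By \eqref{eq:clean}, the first term has Frobenius norm at most $C\delta$. By (b) and \eqref{eq:op}, the second has norm at most $(\zeta^2\theta+\delta\zeta)f/\ell\le C(\zeta\theta+\delta)$. The third has norm at most $\zeta h/\ell$. Adding these proves the second claim.
\end{proof}

\begin{lemma}[Truncation of the other modes]\label{lem:other}
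Let $\hat\X=\cS+\cS'+B\Z(\F)+\cR$, where $\cS\in\Theta_1$, $\cS'\in\Theta_3$, $\F\in\Theta_2$, $\operatorname{rank}B\le r$ and $\|B\|\le1$. Let $\X$ result from stages $2,\dots,d$ of ST-HOSVD applied to $\hat\X$. Then $\fn{\X-\cS}\le C\epsilon$, where
\[
\epsilon=\rho\fn{\F}+\fn{\cS'}+\fn{\cR}+\big(\zeta\fn{\F}\|\cR\|_*\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Put $\cN=\hat\X-\cS$ and $f=\fn{\F}$. By (a), $|\ip{\cN}{\cL}|\le\epsilon\fn{\cL}$ for all $\cL\in\Theta_2$. Let $\cS_1=\cS$ and $\cS_i=\cS_{i-1}\times_i\Pi_i$, define $\cN_i$ in the same way, and put $x_i=\fn{\cS_{i-1}-\cS_i}$. Choose a rank-$r$ projector $P'$ with $\cS\times_iP'=\cS$. Optimality of $\Pi_i$ gives
\begin{align*}
0&\le\fn{(\cS_{i-1}+\cN_{i-1})\times_i\Pi_i}^2-\fn{(\cS_{i-1}+\cN_{i-1})\times_iP'}^2\\
&=-x_i^2-2\ip{\cS_{i-1}-\cS_i}{\cN}+\ip{\cN K}{\cN}.
\end{align*}
Here $K$ is the symmetric $N\times N$ matrix representing $\times_2\Pi_2\cdots\times_{i-1}\Pi_{i-1}\times_i(\Pi_i-P')$. It satisfies $\|K\|\le1$ and $\cS'K\in\Theta_3$. Expanding $\cN$ and using (c), (a) and \eqref{eq:op}, we get
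\[
\ip{\cN K}{\cN}\le\rho^2f^2+2\delta f\fn{\cS'}+2\zeta f\|\cR\|_*+\fn{\cS'+\cR}^2\le2\epsilon^2.
\]
So $x_i^2\le2\epsilon x_i+2\epsilon^2$, and $x_i\le3\epsilon$. Finally, $\cN_d=\X-\cS_d$ has rank at most $r$ in modes $2,\dots,d$. Its part $\cL=B\Z(\F)\times_2\Pi_2\cdots\times_d\Pi_d$ lies in $\Theta_1$, so $\fn{\cL}^2=\ip{B\Z(\F)}{\cL}\le\delta f\fn{\cL}$. Thus $\fn{\cN_d}\le\epsilon$, and $\fn{\X-\cS}\le\epsilon+\sum_ix_i\le3d\epsilon$.
\end{proof}

For the iterates \eqref{eq:alg}, put $\E^k=\T-\X^k\in\Theta_2$ and
\begin{gather*}
e_k=\fn{\E^k},\qquad u_k=\fn{P_k^\perp\T},\qquad w_k=\fn{P_k^\perp\T(I-V_kV_k^\top)},\\
\nu_k=\|\hat\X^k-\X^k\|,\qquad g_k=g(P_k,V_k).
\end{gather*}
Since $P_k^\perp\T=P_k^\perp\E^k$, we have $w_k\le u_k\le e_k$.

\begin{lemma}[One-step estimate]\label{lem:step}
Suppose that $\rho\le1$, $g_k\le1$, $\sigma_r(\X^k)\ge2\varsigma>0$, $\alpha_k>0$ and $\alpha_ke_k\le\varsigma/2$. Put $\tilde\X=\X^k+\alpha_k\E^k$, $q_k=\dist(\tilde\X,\Theta_1)$ and $\lambda_k=\min(1,\alpha_k\zeta e_k/\varsigma)$. Then
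\begin{gather}
\fn{\X^{k+1}-\tilde\X}\le C\Xi,\qquad \Xi:=q_k+\alpha_k\big((\rho+g_k)e_k+w_k+\lambda_ku_k\big),\label{eq:step}\\
g_{k+1}\le C\big(\delta+\alpha_k\zeta(u_k+g_ke_k)/\varsigma\big),\label{eq:g}\\
\fn{\X^{k+1}-\X^k}\le C\alpha_ke_k,\qquad \nu_{k+1}\le C\alpha_k(1+\zeta)e_k.\label{eq:nu}
\end{gather}
\end{lemma}
\begin{proof}
Drop the index $k$, and write $\W=\W^{k+1}$ and $P_+=P_{k+1}$. We have
\[
\W=P(\tilde\X+\Z(\alpha\E))+\cH,\qquad \cH=\alpha P^\perp(\T+\Z(\E))VV^\top,
\]
with $h=\fn{\cH}\le\alpha(u+ge)\le\varsigma$ and $\sigma_r(P\tilde\X)\ge\varsigma$. Lemma \ref{lem:first} gives \eqref{eq:g} and
\begin{equation}\label{eq:theta}
\theta\,\alpha\zeta e\le C\lambda h\le C\Xi.
\end{equation}
We can also write
\begin{equation}\label{eq:J}
\W=\tilde\X+\alpha P\Z(\E)+\cJ,\qquad \cJ=\alpha P^\perp\Z(\E)VV^\top-\alpha P^\perp\T(I-VV^\top),
\end{equation}
where $\fn{\cJ}\le\alpha(ge+w)\le\Xi$.

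Let $\cS\in\Theta_1$ be nearest to $\tilde\X$, and let $P'$ be a rank-$r$ projector with $P'\cS=\cS$. Then $\varsigma\fn{P'^\perp P}\le\fn{P'^\perp P\tilde\X}\le q+\alpha u$. Comparing $P_+$ with both $P$ and $P'$ gives
\[
\fn{P_+^\perp\W}\le\min\big\{h,\ q+\fn{\cJ}+(q+\alpha u)\alpha\zeta e/\varsigma\big\}\le C\Xi.
\]
Here we use the first entry when $\lambda=1$ and the second otherwise. Together with \eqref{eq:J} and \eqref{eq:theta}, this yields $\fn{P_+^\perp\tilde\X}\le C\Xi$. Hence $\fn{P_+\cS-\tilde\X}\le C\Xi$.

Now apply Lemma \ref{lem:other} to
\[
\hat\X^{k+1}=P_+\cS+P_+(\tilde\X-\cS)+P_+P\,\Z(\alpha\E)+P_+\cJ.
\]
Since $\cJ=P^\perp\cJ$, we have $\|P_+\cJ\|_*\le\theta\fn{\cJ}$. By \eqref{eq:theta}, $\zeta\alpha e\|P_+\cJ\|_*\le C\Xi^2$. So $\fn{\X^{k+1}-P_+\cS}\le C\Xi$, which proves \eqref{eq:step}.

As $q\le\alpha e$, we have $\Xi\le5\alpha e$, and the first bound in \eqref{eq:nu} follows. The second follows from the first and from $\|\hat\X^{k+1}-\X^k\|\le2\|\W-\X^k\|\le4\alpha(1+\zeta)e$.
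\end{proof}

\begin{lemma}[Initialization]\label{lem:init}
Write $Q=P_0^\perp$.
\begin{enumerate}
\item[(i)] $u_0\le2\delta(1+\zeta\sqrt{s_1})\fn{\T}$ and $\fn{\X^0-P_0\T}\le C\rho\fn{\T}$.
\item[(ii)] If $\sigma_r(P_0U_\star)\ge4\delta\sqrt{s_1}$, then $g_0\le C\delta$.
\item[(iii)] Let $\Delta=\Z(\T)\Z(\T)^\top-\mu\|\by\|^2I$. Then $\|Q\T\|\le3\delta\fn{\T}+2\|\Delta\|^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Y=\A^*\by=\T+\Z(\T)$. Optimality of $P_0$ gives
\[
0\le\fn{P_0\Y}^2-\fn{P_\star\Y}^2=-u_0^2-2\ip{Q\T}{\Z(\T)}+\ip{P_0-P_\star}{\Delta}.
\]
We have $P_0-P_\star=P_\star^\perp P_0-P_\star Q$, and both terms have Frobenius norm at most $u_0/\sigma$. By (a) and (b), $u_0^2\le2\delta\fn{\T}u_0+2\delta\zeta\fn{\T}^2u_0/\sigma$. This is the first bound in (i). The second is Lemma \ref{lem:other} for $\hat\X^0=P_0\T+P_0\Z(\T)$.

Part (ii) is Lemma \ref{lem:first} with $\W=\hat\X^0$, $\cS=\F=\T$, $\cH=0$ and $\varsigma=\sigma\,\sigma_r(P_0U_\star)$.

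For (iii), put $L=\Y V_\star$. By \eqref{eq:clean}, $\|\Z(\T)V_\star\|\le\delta\fn{\T}$. Therefore
\[
\Y\Y^\top-\mu\|\by\|^2I=LL^\top+\Delta',\qquad \|\Delta'\|\le\|\Delta\|+\delta^2\fn{\T}^2.
\]
The $(r+1)$-st eigenvalue of this matrix is at most $\|\Delta'\|$, so $\|QL\|^2\le2\|\Delta'\|$. Finally, $\|Q\T\|\le\|QL\|+\delta\fn{\T}$.
\end{proof}

The last lemma is a variant of the second-order tangent space estimate of \cite{WCCL}.

\begin{lemma}\label{lem:chord}
Let $\X,\bar\X\in\Theta_1$, $\xi=\X-\bar\X$ and $0\le\alpha\le\frac32$. If $\tau'>0$ and $\sigma_r(\mathscr{M}_i\bar\X)\ge\tau'\ge2\fn{\xi}$ for all $i$, then $\dist(\X-\alpha\xi,\Theta_1)\le4\sqrt d\,\alpha\fn{\xi}^2/\tau'$.
\end{lemma}
\begin{proof}
Fix a mode, and let $X,\bar X,Y$ be the corresponding matricizations of $\X,\bar\X,\xi$. Put $P=XX^\dagger$ and $R=I-X^\dagger X$. The matrix
\[
(I-\alpha P^\perp YX^\dagger)(X-\alpha PY)=X-\alpha Y+\alpha P^\perp YR+\alpha^2P^\perp YX^\dagger Y
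\]
has rank at most $r$. Moreover $P^\perp YR=-P^\perp\bar X\bar X^\dagger\bar XR=-P^\perp Y\bar X^\dagger YR$. Since $\|\bar X^\dagger\|\le1/\tau'$ and $\|X^\dagger\|\le2/\tau'$, the last two terms have total Frobenius norm at most $4\alpha\fn{\xi}^2/\tau'$. Now apply \eqref{eq:hosvd}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:unit} and Corollary \ref{cor:unit}}
Scale so that $\sigma=1$. Let $\epsilon$ be the bracket in the definition of $\gamma$. By enlarging the constant in $\gamma$, we may assume that $\epsilon$ is small. Lemma \ref{lem:init}, together with $\sigma_r(P_0U_\star)\ge1-u_0$, gives
\[
(1+\zeta)u_0\le2\epsilon,\qquad e_0\le u_0+C\rho\sqrt{s_1}\le C\epsilon,\qquad (1+\zeta)\rho e_0\le C\epsilon,\qquad g_0\le C\delta.
\]
Lemma \ref{lem:step} applies with $\varsigma=\frac14$ whenever $e_k\le\frac18$ and $g_k\le1$. Here $\tilde\X=\T$, so $q_k=0$.

At $k=0$ it gives $e_1\le C(\rho e_0+u_0)$ and $g_1\le C(\delta+\zeta u_0+\zeta\rho e_0)\le C\epsilon$. At $k=1$ it gives $e_2\le Ce_1$. So there is a constant $C_1$ such that
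\begin{equation}\label{eq:ind}
(1+\zeta)e_j\le C_1\epsilon
\end{equation}
for $j=1,2$.

Let $k\ge2$. Suppose that \eqref{eq:ind} holds for $1\le j\le k$ and that $g_{k-1}\le1$. Then \eqref{eq:g} and \eqref{eq:nu} give $g_k+\nu_k\le C\epsilon$, and \eqref{eq:ind} gives $\lambda_k\le C\epsilon$. Since $\hat\X^k(I-V_kV_k^\top)=0$,
\[
P_k^\perp\T(I-V_kV_k^\top)=P_k^\perp\T\,\T^\dagger(\T-\hat\X^k)(I-V_kV_k^\top).
\]
Hence $w_k\le u_k(e_k+\nu_k)\le C\epsilon e_k$. Now \eqref{eq:step} yields $e_{k+1}\le C\epsilon e_k\le\gamma e_k$, which closes the induction. As $e_1\le1$ and $e_2\le\gamma$, the theorem follows.

For the corollary, use the parameters of Proposition \ref{prop:gauss}. Since $\Lambda\le D+\sqrt{rND}$ and $r\le s_1$, we have $\rho^2\le C\delta\zeta\sqrt{s_1}$. Thus, for $m\ge m_1$,
\[
\epsilon\le C\big(\rho\sqrt{s_1}+(1+\zeta)\delta\zeta s_1\big)
\le C\Big(\sqrt{\frac{s_1\Lambda}{m}}+\frac{s_1(\sqrt{ND}+D)}{m}+\frac{s_1N\sqrt D}{m^{3/2}}\Big)\le C\sqrt{\frac{m_1}{m}}.
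\]
So $\gamma\le\frac12$ when $m\ge Cm_1$. \qed

\subsubsection{Proof of Theorem \ref{thm:norm}}
The initial error may be much larger than $\tau$, so a local argument near $\T$ does not apply. Instead, we show that the iterates follow the line through $P_0\T$ and $\T$, which lies in $\Theta_1$.

\begin{proposition}\label{prop:line}
Let $\omega\in(0,1]$. On the event of Proposition \ref{prop:gauss}, both conclusions of Theorem \ref{thm:norm} hold for every $\T$ such that
\begin{equation}\label{eq:overlap}
\sigma_r(P_0U_\star)\ge\omega,\qquad \|Q\T\|\le\sigma/\omega,\qquad m\ge C(d,\omega)\,m_0.
\end{equation}
\end{proposition}
\begin{proof}
In Steps 1, 3 and 4, constants may depend on $\omega$. Put
\[
\epsilon=\sqrt{m_0/m},\qquad \bar\alpha=\frac1{1+r\mu}=\frac m{m+rN},\qquad \beta=\bar\alpha(1+\zeta).
\]
We will choose a small constant $b\in(0,1)$ and then take $\epsilon$ small compared with $b$. No constant $C$ below depends on $b$.

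\emph{Step 1: size of the initial error.} We have $\sqrt{\bar\alpha}\,\zeta\le2/\sqrt r+2\delta$ and $\delta\sqrt{s_1}\le1$. So Lemma \ref{lem:init}(i) gives $\sqrt{\bar\alpha}\,u_0\le C\delta\sqrt{s_1/r}\,\fn{\T}\le C\epsilon\tau$. Since $u_0\le\sqrt r\sigma/\omega$, we also have $\sqrt{\bar\alpha}(1+\zeta)u_0\le C\sigma$. Together with $\beta\le4\sqrt{\bar\alpha}\le4$, this yields
\begin{equation}\label{eq:small}
\rho\fn{\T}\le C\epsilon\tau,\qquad \beta u_0\le C\epsilon\tau,\qquad \beta u_0^2\le C\epsilon\sigma\tau.
\end{equation}

\emph{Step 2: the step sizes satisfy $c\bar\alpha\le\alpha_k\le C\bar\alpha$.} If $\sP_k\G^k=0$, set $\alpha_k=\bar\alpha$. Otherwise \eqref{eq:dev} gives the lower bound. It also gives the upper bound when $r\mu\le c_0$, for a small constant $c_0$. In general, $\fn{\sP_k\G^k}^2=\ip{\A\sP_k\G^k}{\A\E^k}$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:alpha}
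\alpha_k\le(1+\delta)e_k^2/\fn{\sP_k\G^k}^2.
\end{equation}
If $r\mu>c_0$, then (a), (b) and $r\delta^2\le C\epsilon^2$ give
\[
\fn{\sP_k\G^k}^2\ge\fn{P_k\E^k+P_k\Z(\E^k)}^2\ge\big(r\mu/2-\sqrt r\,\delta\zeta-\delta^2\big)e_k^2\ge r\mu e_k^2/4.
\]
So the upper bound holds in this case too.

\emph{Step 3: the reference line.} Let $\bar\X(t)=(I-tQ)\T$. Since $P_0(I-tQ)=P_0$, the matrix $M=(I-tQ)U_\star$ has $\sigma_r(M)\ge\omega$. Hence $\bar\X(t)\in\Theta_1$ has the same row space as $\T$, and
\begin{equation}\label{eq:line}
\sigma_r(\bar\X(t))\ge\omega\sigma,\qquad \sigma_r(\mathscr{M}_i\bar\X(t))\ge\omega\tau,\qquad \|Q\T\bar\X(t)^\dagger\|=\|QU_\star M^\dagger\|\le1/\omega.
\end{equation}
Set $t_1=1$ and $t_{k+1}=(1-\alpha_k)t_k$. For $k\ge1$, put $\xi_k=\X^k-\bar\X(t_k)$ and $\psi_k=\fn{\xi_k}$. Then
\begin{equation}\label{eq:track}
\E^k=t_kQ\T-\xi_k,\qquad \X^k+\alpha_k\E^k=\bar\X(t_{k+1})+(1-\alpha_k)\xi_k.
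\end{equation}
We use Lemma \ref{lem:step} with $\varsigma=\omega\sigma/4$. By Lemma \ref{lem:init} and \eqref{eq:small}, we have $\fn{\X^0-\bar\X(1)}\le C\epsilon\tau$, $g_0\le C\delta$ and $\alpha_0e_0\le C\epsilon\tau$. So the lemma applies at $k=0$, and \eqref{eq:nu} gives $\psi_1\le C\epsilon\tau$.

\emph{Step 4: induction.} Let $k\ge1$. Suppose that Lemma \ref{lem:step} applied at all earlier steps, that $\alpha_j\le\frac32$ for $1\le j<k$, and that $\psi_j\le b\tau$ for $1\le j\le k$. Then $|t_j|\le1$ and $e_j\le u_0+b\tau$ for $j\le k$. Put $\chi=\rho+\beta(u_0+b\tau)/\sigma$. By \eqref{eq:small}, \eqref{eq:g} and \eqref{eq:nu},
\begin{equation}\label{eq:chi}
\chi\le Cb,\qquad \chi u_0\le C\epsilon\tau,\qquad g_k+\frac{\nu_k}{\sigma}+\frac{\alpha_k(1+\zeta)e_k}{\sigma}\le C\chi.
\end{equation}
Also $\sigma_r(\X^k)\ge\omega\sigma-b\tau$. So, for small $b$, Lemma \ref{lem:step} applies at step $k$, with $\lambda_k\le C\chi$.

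We first bound $w_k$. Write $\bar\X=\bar\X(t_k)$ and $K=P_k^\perp\T\bar\X^\dagger=P_k^\perp\E^k\bar\X^\dagger$. As $\T=\T\bar\X^\dagger\bar\X$,
\[
P_k^\perp\T(I-V_kV_k^\top)=K(\bar\X-\hat\X^k)(I-V_kV_k^\top).
\]
Hence $w_k\le\|K\|\psi_k+\fn{K}\nu_k$. By \eqref{eq:line} and \eqref{eq:track}, $\fn{K}\le Ce_k/\sigma$ and $\|K\|\le C(|t_k|+\psi_k/\sigma)$. This gives the two bounds
\begin{equation}\label{eq:w}
w_k\le Cb\,e_k,\qquad w_k\le C\big((|t_k|+b)\psi_k+\chi e_k\big).
\end{equation}

Next we bound $\alpha_k$. By \eqref{eq:J}, $\sP_k\G^k=\E^k+P_k\Z(\E^k)+\cJ/\alpha_k$. Therefore
\[
\ip{\sP_k\G^k}{\E^k}\ge(1-\delta-g_k)e_k^2-w_ke_k\ge(1-Cb)e_k^2,
\]
and \eqref{eq:alpha} gives $\alpha_k\le\frac32$ for small $b$. In particular $|1-\alpha_k|\le1-\alpha_k/3$.

Finally we bound $q_k$. With $L=Q\T\bar\X^\dagger$, we have $L\bar\X=Q\T$, and so
\[
\X^k+\alpha_k\E^k=(I+\alpha_kt_kL)(\X^k-\alpha_k\xi_k)-\alpha_k(1-\alpha_k)t_kL\xi_k.
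\]
Left multiplication preserves $\Theta_1$. Thus Lemma \ref{lem:chord} and \eqref{eq:line} give $q_k\le C\alpha_k(b+|t_k|)\psi_k$.

Insert these bounds into \eqref{eq:step}, and use \eqref{eq:track}, \eqref{eq:chi} and $e_k\le|t_k|u_0+\psi_k$. For a constant $C_0$ we obtain
\[
\psi_{k+1}\le\Big(1-\frac{\alpha_k}{3}+C_0\alpha_k(b+|t_k|)\Big)\psi_k+C_0\alpha_k|t_k|\,\epsilon\tau.
\]
Choose $b\le1/(12C_0)$ and put $\Phi_k=\psi_k+12C_0\epsilon\tau|t_k|$. Since $|t_{k+1}|\le(1-\alpha_k/3)|t_k|$, we get
\[
\Phi_{k+1}\le\Big(1-\frac{\alpha_k}{4}+C_0\alpha_k|t_k|\Big)\Phi_k,\qquad
\sum_{j=1}^k\alpha_j|t_j|\le3\sum_{j=1}^k\big(|t_j|-|t_{j+1}|\big)\le3.
\]
The same recursion holds at steps $1,\dots,k-1$, and $\Phi_1\le C\epsilon\tau$. For $\epsilon$ small enough, it follows that
\[
\psi_{k+1}\le e^{3C_0}\Phi_1\exp\Big(-\frac14\sum_{j=1}^k\alpha_j\Big)\le b\tau\exp\Big(-\frac14\sum_{j=1}^k\alpha_j\Big).
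\]
This closes the induction. It also gives $e_{k+1}\le(u_0+b\tau)\exp(-\frac14\sum_{j=1}^k\alpha_j)$. Since $u_0+b\tau\le2\fn{\T}$, Step 2 yields \eqref{eq:rate}. The reverse inequality $e_{k+1}\ge(1-C\bar\alpha)e_k$ follows from \eqref{eq:nu} and Step 2.
\end{proof}

It remains to verify \eqref{eq:overlap} in the three cases. Scale so that $\fn{\T}=1$, and hence $\sigma^2=1/s_1$.

\emph{Cases (i) and (ii).} In case (i), property (b) gives $\|\Delta\|\le\delta\zeta\le C(\sqrt{ND}+D)/m$. In case (ii), \eqref{eq:fixed} gives $\|\Delta\|\le Cn^{d/2}/m$. Since $s_1D\le m_0$, Lemma \ref{lem:init}(iii) yields $\|Q\T\|\le\sigma/2$ in both cases. Hence $\|QU_\star\|\le\frac12$, and \eqref{eq:overlap} holds with $\omega=\frac12$.

\emph{Case (iii).} Here $s_1=O(1)$ and $m_0=o(n^{d/2})$. By case (ii), we may assume $m\le C_2n^{d/2}$ with $C_2$ independent of $n$. Below, $o(1)$ denotes convergence to zero in probability.

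By \eqref{eq:spike}, $\A^*\by$ is a multiple of $Y=\Gamma+(1+o(1))\sqrt m\,\T$. Since $d\ge3$ and $\|\Gamma V_\star\|\le2\sqrt n$ with probability tending to one, we have $\sqrt m\,\|\Gamma\T^\top\|/n^{d/2}=o(1)$. So, in spectral norm,
\[
B:=\frac{YY^\top-NI}{n^{d/2}}=B_0+\frac{m}{n^{d/2}}\T\T^\top+o(1),\qquad B_0=\frac{\Gamma\Gamma^\top-NI}{\sqrt{nN}}.
\]
We use three known facts. First, as $n/N\to0$, the spectral distribution of $B_0$ tends to the semicircle law on $[-2,2]$ \cite{BY}. Second, the singular values of $\Gamma$ lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2e^{-ct^2}$ \cite[Section 7.3]{V}, so the extreme eigenvalues of $B_0$ tend to $\pm2$. Third, for an orthogonally invariant matrix with these two properties and a fixed $\vartheta>1$, the $r$ largest eigenvalues of $B_0+\vartheta P_\star$ tend to $\vartheta+1/\vartheta$ \cite[Theorem 2.1]{BGN}.

Take $\vartheta=1+\varepsilon$. By hypothesis $mn^{-d/2}\T\T^\top\succeq\vartheta P_\star$. Hence, uniformly over unit vectors $\bx=P_0\bx$,
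\[
\vartheta+1/\vartheta-o(1)\le\bx^\top B\bx\le2+C_2\|P_\star\bx\|^2+o(1).
\]
As $\vartheta+1/\vartheta>2$, the quantity $\sigma_r(P_0U_\star)$ exceeds a positive constant with probability tending to one. Also $\|Q\T\|\le\kappa_1\sigma$. Thus \eqref{eq:overlap} holds with some $\omega$ independent of $n$. \qed

\subsubsection{Proof of Theorem \ref{thm:lower}}
Scale so that $\T=\bu_\star\bv_\star^\top$ with unit vectors, and work on the event of Proposition \ref{prop:gauss}. Write $\sG=\A^*\A$. By (b) and \eqref{eq:clean}, for $\E,\F\in\Theta_2$,
\begin{equation}\label{eq:GG}
\big\|\sG(\E)\sG(\F)^\top-\mu\ip{\A\E}{\A\F}I\big\|\le(2+\delta\zeta)\fn{\E}\fn{\F}.
\end{equation}

\emph{Step 1: the initial angle.} Let $\Y=\A^*\by$ and $B=\Y\Y^\top-\mu\|\by\|^2I$. By \eqref{eq:GG}, $\|B\|\le C(1+n^{d/2}/m)$. By \eqref{eq:spike},
\[
P_\star^\perp B\bu_\star=\frac{\|\by\|}{\sqrt m}\,P_\star^\perp\Gamma\,(\Y^\top\bu_\star),\qquad
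\|\Y^\top\bu_\star\|\ge\frac{\|\by\|}{\sqrt m}\,\big\|(I-\bv_\star\bv_\star^\top)\Gamma^\top\bu_\star\big\|.
\]
The matrix $P_\star^\perp\Gamma$ is independent of $(\by,\Y^\top\bu_\star)$. Lower tail bounds for $\chi^2$ variables therefore give $\|P_\star^\perp B\bu_\star\|\ge c\sqrt{nN}/m$ with probability at least $1-Ce^{-cn}$. On the other hand, $P_0^\perp BP_0=0$ implies $\|P_\star^\perp BP_\star\|\le2\|B\|\|P_0-P_\star\|$. Hence
\begin{equation}\label{eq:angle}
u_0=\|P_0-P_\star\|\ge c_1\eta_0.
\end{equation}
This proves the claim for $k=0$. If $\mu$ is bounded by a constant, a small $c$ leaves no other $k$ in the stated range. So assume that $\mu$ is large.

\emph{Step 2: the column space moves slowly.} The right side of \eqref{eq:GG} is at most $C\sqrt\mu\,\|\A\E\|\|\A\F\|$. In particular $\|\sG(\F)\|\le2\sqrt\mu\,\|\A\F\|$. Define
\[
z_k=\mu^{-1/2}\sup\big\{\|P_k^\perp\sG(\F)V_k\|:\ \F\in\Theta_2,\ \|\A\F\|=1\big\}\le2.
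\]
Consider a step with $\E^k\neq0$. Write $P_k=\bu\bu^\top$, $V_k=\bv$, $\X^k=\bu\bx^\top$ and $a=\alpha_k\|\A\E^k\|>0$. Then
\[
\W^{k+1}=\bu\bp^\top+\bh\bv^\top,\qquad \bp=\bx+\alpha_k(\G^k)^\top\bu,\qquad \bh=\alpha_kP_k^\perp\G^k\bv,
\]
and $\|\bh\|\le z_k\sqrt\mu\,a$. Every matrix $\mathbf{w}\bx^\top$ lies in $\Theta_1$, so (a) gives $\|\sG(\F)\bx\|\le2\|\A\F\|\|\bx\|$.

Let $(\ell,\bu_+,\bv_+)$ be the leading singular triple of $\W^{k+1}$. By \eqref{eq:GG},
\[
\ell^2\ge\|\bp\|^2\ge\|\bx\|^2-4a\|\bx\|+(\mu-C\sqrt\mu)a^2\ge\tfrac12\|\bx\|^2+(\mu-C\sqrt\mu)a^2.
\]
Thus $\|\bx\|\le2\ell$ and $\sqrt\mu\,a\le(1+C\mu^{-1/2})\ell$. From $\ell\bu_+=\W^{k+1}\bv_+$ we get
\[
\theta_k:=\|P_{k+1}-P_k\|=\|P_k^\perp\bu_+\|\le\|\bh\|/\ell\le z':=z_k+C\mu^{-1/2}.
\]
Next, $\ell\bv_+=(\bu^\top\bu_+)\bp+(\bh^\top\bu_+)\bv$, where $|\bh^\top\bu_+|\le\|\bh\|\theta_k\le\ell z'^2$. For $\F\in\Theta_2$ with $\|\A\F\|=1$, \eqref{eq:GG} gives
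\[
\|P_{k+1}^\perp\sG(\F)\bp\|\le2\|\bx\|+\mu a\theta_k+C\sqrt\mu\,a,\qquad
\|P_{k+1}^\perp\sG(\F)\bv\|\le\sqrt\mu\,(z_k+2\theta_k).
\]
Combining these estimates, we obtain a constant $C_3$ with
\[
z_{k+1}\le z'+C\mu^{-1/2}+3z'^3\le z_k+C_3\big(\mu^{-1/2}+z_k^3\big).
\]
The same computation for $\hat\X^0=P_0\sG(\T)$, with $\bx=0$ and $\bh=0$, gives $z_0\le C_3\mu^{-1/2}$.

By induction, $z_k\le2C_3(k+1)\mu^{-1/2}$ for $k\le\mu^{1/4}$, because in this range $z_k^3\le C\mu^{-3/4}\le\mu^{-1/2}$. Consequently, as long as the earlier errors are nonzero,
\[
e_k\ge\|P_k^\perp\bu_\star\|\ge u_0-\sum_{j<k}\theta_j\ge c_1\eta_0-Ck^2\mu^{-1/2}.
\]
For $k\le c(\eta_0^2\mu)^{1/4}$ the right side is at least $c_1\eta_0/2$. In particular the errors stay nonzero throughout this range, and the theorem follows. \qed

\end{document}
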